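# LEARNING WHAT NOT TO FILTER: OBSERVATION DISTRACTORS GIVE GREEDY Q-LEARNING DEEP EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value function fitted to finitely many observations puts some weight on coordinates that carry only noise. This weight is normally counted as a cost. We show that it can supply all the exploration that a Markov decision process requires. Our learner is greedy Q-learning with no bonus, no random actions and no optimistic initial values. It fits its targets by ridge regression on observations with $m$ appended Gaussian distractors. For polynomially large $m$ and a matching weight decay $\lambda$, its regret over $T$ episodes is $\tilde O(H^6S\sqrt{AT}/\sigma)$ plus a term polylogarithmic in $T$. This holds in every MDP with $S$ states, $A$ actions, horizon $H$ and reward variance at least $\sigma^2$. With the distractors filtered out perfectly, the same learner has nearly linear regret. Success is governed by $m/\lambda^2$, and the threshold is the number of states, up to factors in $H$, $\sigma$ and logarithms. The estimates need not be optimistic, and the noise changes at every step. The proof shows instead that underestimation travels only along paths that the learner takes. The same argument gives $\sqrt T$ regret for posterior-sampling Q-learning with a single sample in the target.

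## 1 INTRODUCTION

Observations in reinforcement learning often contain signals unrelated to rewards and dynamics. A standard experimental model appends Gaussian noise to the state (Nikishin et al., 2022), and a standard theoretical goal is to remove such coordinates (Efroni et al., 2022). The clean observation serves as the ideal that a learned filter should approach.

A recent study of federated PPO reports a result that does not fit this picture (Anonymous, 2027). Its critic-trained encoder suppresses most of the influence of 64 distractors. On three of six tasks, that agent earns more with the distractors than without them. No account based only on filtering can produce this outcome, and the study leaves it unexplained. Its theory shows that the noise weights fitted from $n$ samples have squared norm of order $m/n$, and it treats the resulting error as a *distractor tax*.

We start from another reading of the same quantity. Multiplied by a fresh distractor vector, these weights perturb a value estimate by an amount proportional to $1/\sqrt n$. This is the scale of a posterior sample, so overfitting might explore on the agent's behalf.

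In a multi-step problem there is good reason to doubt that it can. Noise redrawn at every step is usually regarded as dithering, which can take time exponential in the horizon (Osband et al., 2019). The difficulty is present even when the noise is added deliberately. Agrawal et al. (2025) report that their analysis cannot handle Q-learning with one posterior sample per step, because the probability of optimism decays at every backup. We prove that per-step noise of the right size is nevertheless sufficient, and that ridge regression on distractors produces it.

**Contributions.** (i) We prove that distractors give a greedy Q-learner $\sqrt T$ regret, with polynomial dependence on all other parameters. (ii) We show that this learner fails under a perfect filter, fails when $m/\lambda^2$ is well below $S$, and pays a tax proportional to $\sqrt m/\lambda$ above the threshold. (iii) We prove a regret bound for single-sample posterior-sampling Q-learning with an enlarged variance.

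## 2 Related work

**Greedy learning.** Greedy contextual bandits succeed when the covariates are sufficiently diverse (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterise greedy success for finite model classes. Schaul et al. (2022) observe empirically that changes in the greedy policy can substitute for explicit exploration. Li et al. (2026) connect early stopping with exploration in bandits and leave general regret guarantees open. Our covariates are irrelevant, and our guarantee covers arbitrary transitions.

**Randomised value estimates.** Randomised value iteration fixes one perturbation per episode and plans through it (Osband et al., 2019; Russo, 2019). Its refinements are minimax optimal (Xiong et al., 2022). Other methods restore optimism through a maximum or quantile of several estimates (Tiapkin et al., 2023; Agrawal et al., 2025; Cassel & Rosenberg, 2026). These purpose-built algorithms have better rates than ours. For Q-learning with Boltzmann or smoothed $\varepsilon$-greedy noise, Singh et al. (2026) obtain sublinear rates slower than $T^{2/3}$. We know of no earlier $\sqrt T$ bound in general tabular MDPs for a learner that explores only through irrelevant inputs, or for the single-sample target.

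**Borrowed ideas.** Our stage schedule is that of Zhang et al. (2020). The weighted recursion extends the argument of Jin et al. (2018) in the manner of Yang et al. (2021). The fitted noise weights resemble a multiplier bootstrap (Wan et al., 2023), and the distractor plays the role of a hypermodel's index (Dwaracherla et al., 2020). The upward bias of a maximum of noisy values was identified by Thrun & Schwartz (1993).

## 3 Problem: episodic MDPs with appended distractors

An MDP has $S$ states, $A\ge2$ actions and horizon $H$. An *entry* is a triple $(h,s,a)$. Playing an entry produces a reward in $[0,1]$ and, independently, a next state. Both laws are unknown. The agent observes $(s,\xi)$, where $\xi\sim\mathcal N(0,I_m)$ is drawn afresh at every step.

Each start state may be any function of earlier states, actions and rewards. For example, the episodes may come in any order from clients that share the dynamics and start in different places. With optimal values $Q^\star,V^\star\in[0,H]$, the expected regret is

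$$\mathrm{Reg}(T)=\mathbb E\sum_{k=1}^T\Big(V_1^\star(s_1^k)-\sum_h r_h^k\Big)=\mathbb E\sum_{k,h}\big(V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big).$$

## 4 Greedy Q-learning on noisy observations

The learner treats $\xi$ as an ordinary vector of covariates. Each entry holds a *fit* $(q,\theta)\in\mathbb R\times\mathbb R^m$ and predicts $q+\theta^\top\xi$. Initially $q=0$, and the weights are independent draws from $\mathcal N(0,(12H)^2I_m/m)$. The visits to each entry are divided into *stages* of lengths

$$n_0=\lceil m/\lambda\rceil,\qquad n_{l+1}=\lfloor(1+1/H)n_l\rfloor .$$

**Algorithm 1 (episode $k$).**

1. At step $h$, play the action with the largest prediction, breaking ties by lowest index. Call this prediction $M_h^k$, and set $M_{H+1}^k=0$.
2. Store $\xi_h^k$ and the target $y_h^k=r_h^k+M_{h+1}^k$ with the entry played.
3. After the episode, refit every entry whose stage has ended, using the $n$ samples of that stage, and then discard those samples:

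$$(q,\theta)\leftarrow\arg\min_{q,\theta}\ \frac1n\sum_{i=1}^n(y_i-q-\theta^\top\xi_i)^2+\lambda\|\theta\|^2 .$$

We call $n$ the *size* of the fit. Initial fits are assigned size $n_0$. After initialisation, the algorithm is a deterministic function of what it observes.

## 5 Theory: why imperfect filtering explores

Put $\kappa=\sqrt m/\lambda$. This ratio measures how much noise survives the fit. Appendix A contains the formal statements and their proofs.

**Distractors suffice (Theorem 1).** Once $\kappa$ exceeds $\tilde O(H^{5/2}\sqrt S/\sigma)$ and $\lambda$ is polynomially large,

$$\mathrm{Reg}(T)=\tilde O\big(\kappa H^{7/2}\sqrt{SAT}+H^3SA\,n_0\big).$$

Three facts combine to give this bound. First, a fit of size $n$ has noise weights of norm about $\kappa/\sqrt n$, nearly orthogonal to those of the competing actions. This remains true although the actions were selected using the distractors.

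Second, suppose the optimal action is underestimated by an amount $p$ that is small relative to its noise. The expected target then falls short by essentially at most $p$ times the probability of *playing* that action. When another action wins, its margin repays the shortfall.

Third, underestimation can therefore reach a fit only through entries that its own episodes played, recursively. Playing an entry increases its sample size. A pigeonhole argument bounds the inherited error by $\tilde O(H^{5/2}\sqrt{S/n})$. This is below the fit's own noise, so the hypothesis of the second fact is preserved.

**How much noise to keep (Theorem 2).** With a perfect filter, the regret is $\Omega(T/\sqrt{n_0})$, where $n_0$ is polylogarithmic in $T$ under the tuning of Theorem 1. No choice of $n_0$ improves on $T^{2/3}$. If $\kappa^2$ is well below $S$, the same nearly linear regret occurs at horizon two. Many slightly low estimates then feed one entry whose own noise is too small to overcome them. Above the threshold, the regret grows in proportion to $\kappa$.

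**Explicit sampling (Theorem 3).** The second and third facts apply equally when a learner adds Gaussian noise itself. They give regret $\tilde O(H^5S\sqrt{AT}+H^9S^2A)$ for incremental Q-learning with the single-sample target, without any assumption on reward variance.

## 6 Discussion

For one fixed learner, a partly filtered noisy observation can be much better than the clean state, while too little filtering is costly. The same fitted weights cause both effects. Clean performance is therefore not a ceiling for performance under distractors, and a comparison between filters may also be a comparison between exploration rates.

**Scope.** We prove a mechanism by which distractors help. We do not show that it causes the PPO results of Anonymous (2027). Our states are finite, our distractors are i.i.d. Gaussian, and Theorem 1 needs noisy rewards and fresh samples for each fit. The sufficient values of $m$ and $\lambda$ are large polynomials that we have not optimised. The threshold lower bound uses adaptively chosen start states.

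## A THEORY: ASSUMPTIONS, STATEMENTS AND PROOFS

**Reading guide.**

- *Standard:* the concentration bounds and the recursion in Lemma 2.
- *Specific to this work:* the use of Lemma 1 in place of optimism, the regression analysis under greedy selection (Lemma 3), the induction joining them, and the construction in Theorem 2(b).

### A.1 Assumptions and statements

Let $L=10\log(2SAHT)$ and $\kappa=\sqrt m/\lambda$. The letters $c,C$ denote positive absolute constants that may change between lines. The constants $C_1,C_2$ are sufficiently large and absolute.

- **A1** (noisy rewards). Every reward law has variance at least $\sigma^2>0$.
- **A2** (weight decay). $\kappa\ge1$ and $\lambda\ge C_1\kappa^2SA^4H^5L^2$.
- **A3** (enough distractors). $\kappa\ge\kappa_0:=C_2H^{5/2}L^{3/2}\sqrt S/\sigma$.

**Theorem 1 (distractors explore).** *Under A1–A3, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le C\big(\kappa H^{7/2}L\sqrt{SAT}+H^3\sqrt L\,SA\,n_0\big).$$

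*In particular, take $\lambda=4C_1\kappa_0^2SA^4H^5L^2$ and $m=\lceil\kappa_0^2\lambda^2\rceil$. Then*

$$\mathrm{Reg}(T)\le CH^6L^{5/2}S\sqrt{AT}/\sigma+\mathrm{poly}(S,A,H,1/\sigma,L).$$

**Theorem 2 (no noise, too little noise, and the tax).** *Each bound below holds on some MDP with $A=2$ that satisfies A1 with $\sigma=1/4$.*

*(a) Remove the distractors, so that each refit sets $q$ to the mean target. For any first-stage length $n_0\ge16$ and any common initial value of $q$, an instance with $S=H=1$ has $\mathrm{Reg}(T)\ge c\max\{T/\sqrt{n_0},\,T^{2/3}\}$.*

*(b) Let $H=2$. If A2 holds, $\kappa^2\le cS/L^2$ and $T\ge CSn_0$, then some instance and start-state rule give $\mathrm{Reg}(T)\ge cT/\sqrt{n_0}$.*

*(c) Let $H=1$. If A2 and A3 hold and $T\ge S\kappa^2$, then some instance has $\mathrm{Reg}(T)\ge c\kappa\sqrt{ST}$.*

The last result concerns the following algorithm on clean states, in which $\kappa$ is a free parameter.

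**Algorithm 2.** Each entry starts with $q=H$ and count $N=\lceil\kappa^2\rceil$. At each step, draw one independent sample from $\mathcal N(q,\kappa^2/N)$ for every action and play the largest. Call that sample $M_h^k$. Update the played entry by $N\leftarrow N+1$ and then

$$q\leftarrow(1-\alpha_N)q+\alpha_N(r_h^k+M_{h+1}^k),\qquad \alpha_N=\frac{H+1}{H+N}.$$

This is the "vanilla" algorithm PSQL\* of Agrawal et al. (2025), with a larger variance and a nonzero initial count.

**Theorem 3 (one posterior sample suffices).** *If $\kappa\ge C_2H^3L^{3/2}\sqrt S$, then in every MDP Algorithm 2 satisfies*

$$\mathrm{Reg}(T)\le C\big(\kappa H^2\sqrt{LSAT}+\kappa^2H^3SA\big).$$

### A.2 Lemmas

Put $\nu=AHL$ and $R=25H\sqrt L$. Under A2, $\kappa^2\lambda\le n_0\le2\kappa^2\lambda$. "With high probability" (w.h.p.) means with probability $1-O(e^{-L})$. We use these standard bounds (Vershynin, 2018; Pinelis, 1994, Theorem 3.5):

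- A standard Gaussian vector in $\mathbb R^d$ has norm within $1+\sqrt{2L}$ of $\sqrt d$ w.h.p.
- A standard Gaussian $n\times d$ matrix has operator norm at most $\sqrt n+\sqrt d+\sqrt{2L}$ w.h.p.
- A real martingale whose increments have conditional sub-Gaussian norms at most $b_i$ has absolute value at most $C(L\sum_i b_i^2)^{1/2}$ w.h.p. The same bound holds in any Euclidean space if the increments have norms at most $b_i$.

Sums over a stage are sampled at stopping times, and are padded with zeros if the stage is unfinished. Each proof uses $O(SA^2HT)$ high-probability events. Their intersection $\mathcal E$ satisfies $\Pr(\mathcal E^c)\le C(2SAHT)^{-8}$.

For Algorithm 1 under A2, we include the following two events in $\mathcal E$.

- **E1.** At every step, $|\theta^\top\xi|\le\sqrt{2L}\|\theta\|$ for each of the $A$ current weight vectors at the visited $(h,s)$. Also $\|\Pi\xi\|\le3\sqrt\nu$, where $\Pi$ projects onto their span.
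- **E2.** Initial weights have norms in $[9H,15H]$. Any two at the same $(h,s)$ have absolute cosine at most $1/(2A)$.

**Lemma 1 (underestimation is charged only when played).** *Let $\xi$ be standard Gaussian, let $M=\max_a(q_a+\theta_a^\top\xi)$, and let $\hat a$ be the maximiser. Suppose $\theta_{a^\star}$ has distance $d>0$ from the span of the other weight vectors.*

*(i) If $0\le p\le d/(6\sqrt L)$, then $\mathbb E[M+p\mathbf 1\{\hat a=a^\star\}]\ge q_{a^\star}+p-pe^{-L}$.*

*(ii) $\mathbb EM\ge\min_aq_a+d/3$.*

*Proof.* (i) Let $e$ be the unit vector along the component of $\theta_{a^\star}$ orthogonal to the other weights. Put $\zeta=-e^\top\xi$ and condition on the part of $\xi$ orthogonal to $e$. Only the prediction of $a^\star$ depends on $\zeta$. Hence, for a threshold $u$ fixed by the conditioning,

$$M-q_{a^\star}-\theta_{a^\star}^\top\xi=d(\zeta-u)_+,\qquad \{\hat a\ne a^\star\}=\{\zeta>u\}\quad\text{a.s.}$$

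Let $u_0=\sqrt{2L}$. If $u\le u_0$, the density of $\zeta-u$ given $\zeta>u$ is at most $2u_0$. For $u<0$ this holds because the density is below 1. For $u\ge0$ its maximum is the Gaussian hazard rate at $u$, which is increasing and is at most $u_0+1/u_0$ at $u_0$.

A density on $[0,\infty)$ bounded by $2u_0$ has mean at least $1/(4u_0)\ge1/(6\sqrt L)$. So $d\,\mathbb E(\zeta-u)_+\ge p\Pr(\zeta>u)$ when $u\le u_0$. When $u>u_0$, we have $\Pr(\zeta>u)\le e^{-L}$. Averaging gives

$$\mathbb EM-q_{a^\star}\ge p\Pr(\hat a\ne a^\star)-pe^{-L},$$

which is (i).

(ii) Apply $\max(x,y)=(x+y)/2+|x-y|/2$ to $a^\star$ and one other action. Their difference is Gaussian with standard deviation at least $d$, so its mean absolute value is at least $d\sqrt{2/\pi}$. ∎

**Lemma 2 (weighted recursion).** *Let $X_h^k,e_h^k\ge0$ for $k\le t$, with $X_{H+1}^k=0$ and*

$$X_h^k\le e_h^k+\sum_{i<k}\alpha_h^{k,i}X_{h+1}^i,\qquad \alpha_h^{k,i}\ge0,\quad\sum_i\alpha_h^{k,i}\le1,\quad\sum_k\alpha_h^{k,i}\le1+\frac1H.$$

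*Let $E_h(N)$ be the largest sum of at most $N$ of the numbers $e_h^k$. If $w_k\in[0,1]$ and $\sum_kw_k\le N$ for an integer $N$, then $\sum_kw_kX_h^k\le3\sum_{h'\ge h}E_{h'}(N)$.*

*Proof.* One substitution produces the term $\sum_kw_ke_h^k$ and new weights $w_i'=\sum_kw_k\alpha_h^{k,i}$ at step $h+1$. The total weight does not increase. The largest weight grows by a factor of at most $1+1/H$, so it stays below 3. Weights in $[0,3]$ with total at most $N$ give an error term of at most $3E_{h'}(N)$. ∎

For Algorithm 1, let $n_h^k$ be the size of the fit played at step $h$ of episode $k$. Take $\alpha_h^{k,i}=1/n_h^k$ for the episodes $i$ that produced this fit, and zero otherwise. A fit of size $n$ is played at most $(1+1/H)n$ times, so these coefficients satisfy Lemma 2.

Stage lengths grow by a factor of at least $1+1/(2H)$, because $n_0\ge2H$. Each entry therefore has at most $HL$ fits, and its $j$-th visit uses a fit of size at least $j/(6H)$. For any $N$ visits at step $h$ spread over at most $D$ entries, Cauchy–Schwarz gives

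$$\sum (n_h^k)^{-1/2}\le5\sqrt{HDN}.\tag{1}$$

Within a stage of an entry, write

$$y_i=Q^\star+\varepsilon_i+u_i,\qquad \varepsilon_i=r_i+V^\star_{h+1}(s_i')-Q^\star,\qquad u_i=M_{h+1}^i-V^\star_{h+1}(s_i').$$

The $\varepsilon_i$ are martingale differences bounded by $H$. We write $\operatorname{avg}$, or a bar, for the average over the stage. We include $|\bar\varepsilon|\le CH\sqrt{L/n}$ in $\mathcal E$.

**Lemma 3 (one fit under greedy selection).** *Assume A2. Fix an entry $(h,s,a)$ and one of its stages, of length $n$. Let $U$ be the span of all weight vectors held at $(h,s)$ when the samples of this stage were collected. W.h.p., if the stage is completed and all $|y_i|\le R$, its fit satisfies*

$$\|\theta\|\le\frac{2\kappa R}{\sqrt n}+\delta,\qquad\|P_U\theta\|\le\delta,\qquad|q-\bar y|\le C\sqrt\nu\,\delta,$$

*where $P_U$ is the projection onto $U$ and*

$$\delta=C\sqrt\nu\Big(\frac{\operatorname{avg}|u_i|}\lambda+\frac{\kappa R}{\sqrt{\lambda n}}\Big).$$

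*If A1 and A3 also hold, then in addition $\|\theta\|\ge\kappa\sigma/(120\sqrt n)$.*

*Proof. Step 1 (most coordinates are never read).* Let $\Pi_i$ be the projection in E1 at sample $i$. It is known before $\xi_i$ is drawn. The action, and the target passed to the previous step, depend on $\xi_i$ only through $\Pi_i\xi_i$.

We may therefore replace $(I-\Pi_i)\xi_i$ by $(I-\Pi_i)\gamma_i$, where the $\gamma_i$ are new independent standard Gaussian vectors. This does not change the law of the run. Nothing reads these components before the refit.

Let $\mathcal G$ be generated by all randomness except the $\gamma_i$. Completion of the stage, the space $U$, and all $\Pi_i$, $\Pi_i\xi_i$, $y_i$ and $\varepsilon_i$ are $\mathcal G$-measurable. Also $\dim U\le\nu\le m/2$. Decompose $\xi_i=v_i+z_i$ with

$$v_i=P_U\xi_i=\Pi_i\xi_i+(P_U-\Pi_i)\gamma_i,\qquad z_i=(I-P_U)\gamma_i .$$

Given $\mathcal G$, the $z_i$ are i.i.d. standard Gaussian on $U^\perp$ and independent of the $v_i$.

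*Step 2 (sample moments).* Let $\Sigma$ be the sample covariance of the $\xi_i$, with blocks $\Sigma_{vv},\Sigma_{vz},\Sigma_{zz}$. Let $g=g_v+g_z$ be their sample covariance with the targets. Let $\hat s^2$ be the sample variance of the targets, so $\hat s\le R$.

By E1 and the Gaussian bounds, w.h.p. $\|v_i\|\le C\sqrt\nu$ for each $i$. Since $m\le\lambda n$, also $\|\Sigma_{zz}\|\le9\lambda$ w.h.p. Consequently

$$\|\Sigma_{vz}\|\le C\sqrt{\nu\lambda},\qquad\|\Sigma\|\le20\lambda .$$

Given $\mathcal G$, the vector $g_z$ is $\mathcal N(0,\hat s^2(I-P_U)/n)$. So w.h.p.

$$\tfrac12\hat s\sqrt{m/n}\le\|g_z\|\le2\hat s\sqrt{m/n}.\tag{2}$$

Next, $\|\sum_i\varepsilon_iv_i\|\le CH\sqrt{\nu nL}$ w.h.p. For the terms $\varepsilon_i\Pi_i\xi_i$, apply the vector martingale bound after multiplying by $\mathbf 1\{\|\Pi_i\xi_i\|\le3\sqrt\nu\}$. The sum of the remaining terms is, given $\mathcal G$, centred Gaussian with covariance at most $nH^2P_U$.

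Since $g_v=\operatorname{avg}[(v_i-\bar v)(\varepsilon_i+u_i)]$, we obtain

$$\|g_v\|\le C\sqrt\nu\big(H\sqrt{L/n}+\operatorname{avg}|u_i|\big).\tag{3}$$

*Step 3 (the fit).* The normal equations are $(\Sigma+\lambda I)\theta=g$ and $q=\bar y-\theta^\top\bar\xi$. The first gives

$$\|\theta\|\le\frac{2\kappa R}{\sqrt n}+\frac{\|g_v\|}\lambda .$$

Projecting the same equation onto $U$ gives

$$\|P_U\theta\|\le\frac{\|g_v\|}\lambda+C\sqrt{\nu/\lambda}\,\|\theta\|.$$

With (3) and $\lambda\ge\nu$, these are the first two claims.

The vector $\theta$ depends on the $z_i$ only through $z_i-\bar z$, and these differences are independent of $\bar z$ given $\mathcal G$. Thus $|\theta^\top\bar z|\le\|\theta\|\sqrt{2L/n}\le C\delta$ w.h.p., using $n\ge\lambda$. Also $|\theta^\top\bar v|\le C\sqrt\nu\,\delta$. This proves the third claim.

*Step 4 (the lower bound).* A reward $r\in[0,1]$ with variance at least $\sigma^2$ satisfies $\mathbb E\min\{1,(r-b)^2\}\ge\sigma^2$ for every real $b$. To see this, replace $b$ by its nearest point in $[0,1]$.

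Given the past and the action, the reward is independent of the next prediction. So $\min\{1,(y_{2j}-y_{2j-1})^2\}$ has conditional mean at least $\sigma^2$. By A2 and A3, $n\ge CL/\sigma^4$. Azuma's inequality then shows that these terms sum to at least $n\sigma^2/4$ w.h.p., which gives $\hat s^2\ge\sigma^2/8$. Finally $\|\theta\|\ge\|g_z\|/(21\lambda)$, and (2) completes the proof. ∎

### A.3 Proof of Theorem 1

Let $R_h=22H\sqrt L+3(H-h+1)\le R$. Let $B=CH^{5/2}L\sqrt S$, with its constant fixed in Step 2 independently of $C_1$ and $C_2$. Call a non-initial fit of size $n$ at step $h$ *good* if:

- **G1.** $\kappa\sigma/(120\sqrt n)\le\|\theta\|\le3\kappa R/\sqrt n$.
- **G2.** When created, $\theta$ has absolute cosine at most $1/(2A)$ with the weight vector of every other action at $(h,s)$.
- **G3.** $|q-\bar y|\le R/\sqrt n$.
- **G4.** $Q^\star-q\le B/\sqrt n$.
- **G5.** $|q|\le R_h-1$.

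By A2 and A3, the quantities $\sqrt{2L}\|\theta\|$, $R/\sqrt n$ and $B/\sqrt n$ are then at most 1.

Call an episode *regular* if E2 holds and all earlier refits were good. Regularity is determined before the episode begins. In a regular episode, E1 gives $|M_h^k|\le R_h$ and $|y_h^k|\le R_h-2$. We will show that every episode is regular on $\mathcal E$.

*Step 1 (a substitute for optimism).* Fix one optimal action $a^\star$ at each $(h,s)$. Define $P_h^k=(Q^\star-q)_+$ for the played entry if its action is $a^\star$ and its fit is non-initial. Otherwise put $P_h^k=0$. Also define

$$O_h^k=\big(M_h^k-Q_h^\star(s_h^k,a_h^k)\big)_+ .$$

Both are zero at step $H+1$. In a regular episode,

$$\mathbb E[M_h^k+P_h^k\mid\text{history through }s_h^k]\ge V_h^\star(s_h^k)-e^{-L}.\tag{4}$$

Indeed, by E2, G2 and Gershgorin's theorem, the normalised weights at $(h,s)$ have Gram matrix at least $I/2$. So $d\ge\|\theta_{a^\star}\|/\sqrt2$ in Lemma 1.

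If the fit of $a^\star$ is initial, then $d\ge6H$. All intercepts are at least $-1$ by G4, so Lemma 1(ii) gives $\mathbb EM\ge H$.

Otherwise, G1, G4 and A3 give $p:=(Q^\star-q_{a^\star})_+\le d/(6\sqrt L)$ and $p\le1$. Lemma 1(i) then gives (4).

By (4), each sample $y_i+P_{h+1}^i$ from a regular episode has conditional mean at least $Q^\star-e^{-L}$. Its conditional sub-Gaussian norm is at most $CR$, since $|M|\le R+\max_a|\theta_a^\top\xi|$ and $\|\theta_a\|\le15H$.

Apply the martingale bound to the centred samples, each multiplied by the indicator of regularity, and include the resulting events in $\mathcal E$. Every stage completed within regular episodes then satisfies

$$Q^\star-\bar y\le CR\sqrt{L/n}+\operatorname{avg}P_{h+1}^i .\tag{5}$$

Now work on $\mathcal E$. Suppose episodes $1,\dots,t$ are regular, and that a stage of length $n$ ends in episode $t$. Steps 2–4 show that its fit is good.

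*Step 2 (underestimation).* Apply (5) and G3 to the earlier fits. They show that $X=P$ satisfies Lemma 2 with

$$e_h^k=CR\sqrt{L/n_h^k}\;\mathbf 1\{a_h^k=a^\star\}.$$

Only $S$ entries contribute at each step. Take $w$ to be the indicator of the $n$ episodes of the new stage. Lemma 2 and (1) give

$$\operatorname{avg}P_{h+1}^i\le CH^{3/2}R\sqrt{LS/n}.$$

By (5), for a suitable absolute constant in $B$,

$$Q^\star-\bar y\le(B-R)/\sqrt n.\tag{6}$$

*Step 3 (overestimation).* For a non-initial fit,

$$M-Q^\star=\theta^\top\xi+(q-\bar y)+\bar\varepsilon+\bar u,$$

and $u_i\le O_{h+1}^i$ because $V^\star\ge Q^\star$. By E1, G1 and G3, $X=O$ satisfies Lemma 2 with

$$e_h^k=\begin{cases}C\kappa R\sqrt{L/n_h^k}&\text{for a non-initial fit},\\ R&\text{for an initial fit}.\end{cases}\tag{7}$$

Both cases are at most $CR\sqrt{n_0/n_h^k}$, because $n_0\ge\kappa^2L$. For the new stage, Lemma 2 and (1) give

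$$\operatorname{avg}(u_i)_+\le CH^{3/2}R\sqrt{SAn_0/n}.$$

By (6), $\bar u=\bar y-Q^\star-\bar\varepsilon\ge-CB/\sqrt n$. Since $|u|=2u_+-u$ and $n_0\ge L$,

$$\operatorname{avg}|u_i|\le CH^{3/2}R\sqrt{SAn_0/n}.$$

*Step 4 (closing the induction).* Insert this bound and $n_0\le2\kappa^2\lambda$ into Lemma 3. Assumption A2 reads $\lambda\ge C_1\kappa^2SA^2H^3\nu^2$, so

$$\delta\le C\kappa R\sqrt{\frac{\nu H^3SA}{\lambda n}}\le\frac C{\sqrt{C_1}}\cdot\frac R{\sqrt{A\nu n}}.$$

For large $C_1$, Lemma 3 yields G1, G3 and $\|P_U\theta\|\le R/(A\sqrt n)$.

Only one entry per step is refitted after an episode, so the other weights at $(h,s)$ lie in $U$. Their absolute cosine with $\theta$ is therefore at most $120R/(A\kappa\sigma)$. This is at most $1/(2A)$ by A3, which proves G2.

Property G4 follows from (6) and G3. Property G5 follows from $|y_i|\le R_h-2$ and G3. Hence every episode is regular on $\mathcal E$.

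*Step 5 (regret).* At every step, $V^\star-Q^\star\le(V^\star-M)+O$. Let $I_k$ indicate that episode $k$ is regular. By (4),

$$\mathrm{Reg}(T)\le\sum_{k,h}\mathbb E\big[I_k(P_h^k+O_h^k)\big]+HTe^{-L}+H^2T\Pr(\mathcal E^c).$$

Each $I_k(P_h^k+O_h^k)$ has second moment at most $CR^2$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ to the sum is at most $CHTR\Pr(\mathcal E^c)^{1/2}\le C$.

On $\mathcal E$, apply Lemma 2 with $w\equiv1$. Initial fits are played at most $SAn_0$ times at each step. By (1) and (7), for each $h$,

$$\sum_k(P_h^k+O_h^k)\le CH\big(\kappa R\sqrt{LHSAT}+RSAn_0\big).$$

Summing over $h$ and substituting $R$ proves the theorem. ∎

### A.4 Proof of Theorem 2

All rewards below are Bernoulli. We draw the reward sequence of every entry in advance.

**Proof of (a).** Stage lengths double, and action 1 is played throughout its first stage. Let $q_0$ be the initial value.

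With means $(0.7,0.8)$, the regret is at least $0.1\min\{n_0,T\}$. By Chebyshev's inequality, all stage means of action 1 exceed $1/2$ with probability at least $1-10.5/n_0>1/3$. If $q_0\le1/2$, action 2 is never played on this event, and the regret is at least $cT$.

If $q_0>1/2$, consider also the means $(1/2,\,1/2-n_0^{-1/2})$. The first stage mean of action 1 is at most $1/2-2n_0^{-1/2}$ with probability at least $c$. Indeed, this probability is positive for each $n_0\ge16$ and has a positive limit.

Independently, by Chebyshev's inequality, all stage means of action 2 exceed that level with probability at least $1-\sum_l n_0/(4n_l)=1/2$. On both events, action 1 is never played again.

The worse of the two instances thus has regret at least

$$c\max\big\{\min\{n_0,T\},\ (T-n_0)/\sqrt{n_0}\big\}.$$

Considering $T\le2n_0$ and $T>2n_0$ separately gives (a). ∎

**Proof of (b).** Since $S\ge L^2/c$, choosing the constant $c$ in the hypothesis small makes $S$ as large as needed.

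*The instance.* Call state 0 the root, state 1 the reference state, and the other $S-2$ states leaves.

- At step 2, actions 1 and 2 have mean rewards $3/4$ and $1/4$ in every state.
- At step 1, both actions in a state $j\ne0$ have mean $1/2$ and lead to $j$.
- At step 1 in the root, action 1 has mean $1/2$ and leads to a uniformly random leaf. Action 2 has mean $1/2-\Delta$ and leads to the reference state.

The optimal value of the root is $V=5/4$.

To define $\Delta$, let $X$ and $X'$ be the mean rewards, minus $3/4$, in the second and third stages of action 1 at a leaf at step 2. Put $\eta=X$ if $X\le0$, and $\eta=X'$ otherwise. Then $\mathbb E\eta^2\le1/n_0$, and

$$\mathbb E\eta=-\tfrac12\mathbb E|X|\le-c_0/\sqrt{n_0}$$

for an absolute constant $c_0>0$. Set $\Delta=c_0/(7\sqrt{n_0})$.

Consider two independent events:

- **F1.** The average of $\eta$ over the leaves is at most $-6\Delta$.
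- **F2.** Every stage mean of the immediate rewards of root action 2 is at least $1/2-2\Delta$.

Chebyshev's inequality gives $\Pr(\mathrm{F1})\ge1/2$ for large $S$. The stages in F2 are independent. Each meets its condition with probability at least $1/4$ by the Berry–Esseen theorem. Stage $l$ also meets it with probability at least $1-1/(4n_l\Delta^2)$ by Chebyshev's inequality. The lengths $n_l$ grow geometrically, so $\Pr(\mathrm{F2})$ is bounded below by an absolute constant.

We work on $\mathrm{F1}\cap\mathrm{F2}\cap\mathcal E$, adding to $\mathcal E$ the concentration events used below. For large $S$, this intersection has probability bounded below by an absolute constant.

*Accuracy of the fits.* While all targets are bounded by $R$, we have $\operatorname{avg}|u_i|\le2R$, and Lemma 3 gives $\delta\le CL/\lambda$. By A2, $L^{3/2}/\lambda\le C\sqrt{L/S}/\sqrt{n_0}$. So every refit satisfies

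$$|q-\bar y|\le\Delta/4,\qquad|\theta^\top\xi|\le C\kappa L/\sqrt n+\Delta/4\le1/10.\tag{8}$$

These bounds preserve G5 and hence the bound on the targets. By induction, (8) holds throughout.

Let $N=\lceil C\kappa^2L^2n_0\rceil$. For a large absolute constant $C$, fits of size at least $N$ have $|\theta^\top\xi|\le\Delta/2$. In addition, the stage averages of size at least $N$ used below are within $\Delta/4$ of their means w.h.p. An entry has a fit of size at least $N$ after $12N$ plays. The hypothesis on $\kappa$ ensures $42N\le(S-2)n_0/4$.

At step 2, while either action has its initial fit, $\|\theta_1-\theta_2\|\ge17$ and $|q_1-q_2|\le1$. Each action is then chosen with probability at least $0.47$. So w.h.p. both are refitted within $2.2n_0$ visits, before action 1 can finish its second stage. From then on the predictions are within $1/5$ of the true means, and only action 1 is played.

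*Phase 1.* Start in the reference state until its action 1 at step 2 has a fit of size at least $N$. Its predictions are at least $3/4-\Delta$ from then on.

Next, start in each leaf until its action 1 at step 2 finishes its second stage. If $X>0$, continue until the third stage ends. The leaf's intercept is then at most $3/4+\eta+\Delta/4$. This rule uses only states, actions and rewards, and the phase takes at most $CSn_0$ episodes.

*Phase 2.* Start every remaining episode at the root. By F2 and (8), every refit of root action 2 has $q\ge V-3.25\Delta$. Once its size is at least $N$, all its predictions exceed $V-4\Delta$.

W.h.p., the first $42N$ plays of root action 1 send fewer than $n_0$ visits to each leaf. So no leaf is refitted during these plays. With the leaf fits frozen, the variables $r+q_j+\theta_j^\top\xi$ for a uniformly random leaf $j$ are i.i.d., with bounded sub-Gaussian norm. By F1 their mean is at most $V-5.75\Delta$. These variables are the targets of root action 1. From its $12N$-th play until its $42N$-th, all its predictions are therefore at most $V-4.75\Delta$.

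In this period, action 2 wins whenever $\theta_2^\top\xi\ge0$ if it has been refitted, and whenever $\theta_2^\top\xi\ge V$ if it has not. The relevant event has conditional probability at least $0.47$. W.h.p., within $30N$ further episodes action 2 is played $12N$ times. After that it always wins.

Thus the optimal root action is played at most $42N$ times. The sum of the gaps is at least $\Delta(T-CSn_0)$ on an event of constant probability, and it is nonnegative elsewhere. ∎

**Proof of (c).** Cycle through the $S$ start states, so that each is visited at most $2T/S$ times. In every state, use means $1/2$ and $1/2-\Delta$, where

$$\Delta=\frac{\kappa\sigma}{120\sqrt{2T/S}}\le\frac14 .$$

On $\mathcal E$, properties E2, G1, G3 and A3 show that every fit has $\|\theta\|\ge\Delta$ and $|q-Q^\star|\le\|\theta\|$. With $w=\max_a\|\theta_a\|$, it follows that $q_1-q_2\le3w$. By E2 and G2, $\|\theta_1-\theta_2\|\ge w/\sqrt2$.

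These two inequalities are determined before each episode and hold with probability at least $1/2$. Given them, the worse action is played with probability at least $\Pr(\mathcal N(0,1)>3\sqrt2)$. Hence $\mathrm{Reg}(T)\ge c\Delta T\ge c\kappa\sqrt{ST}$. ∎

### A.5 Proof of Theorem 3

Let $N_0=\lceil\kappa^2\rceil$ and $\alpha_N^i=\alpha_i\prod_{j=i+1}^N(1-\alpha_j)$. Jin et al. (2018, Section 4 and Lemma 4.1) show that

$$\sum_{i\le N}\alpha_N^i=1,\qquad\max_i\alpha_N^i\le\frac{2H}N,\qquad\sum_{N\ge i}\alpha_N^i=1+\frac1H .$$

An entry with count $N$ has

$$q=H\beta_N+\sum_{N_0<i\le N}\alpha_N^iy_i,\qquad\beta_N=\sum_{i\le N_0}\alpha_N^i,$$

and $\sum_{N\ge N_0}\beta_N\le2N_0$. Each count is used at most once, so these coefficients satisfy Lemma 2. The $j$-th visit uses a count of at least $j$. Hence any $n$ visits to $D$ entries have $\sum N^{-1/2}\le2\sqrt{Dn}$.

Every sample has variance at most 1. Include in $\mathcal E$ that all standardised samples are at most $\sqrt{2L}$ in absolute value. Backward induction on $h$ then gives $|q|\le R$ throughout.

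Let $B'=CH^3L\sqrt S$. Call an episode regular if, at its start and at all earlier times, every entry satisfies $|q|\le R$ and $Q^\star-q\le B'/\sqrt N$. Put $P_h^k=(Q^\star-q)_+\mathbf 1\{a_h^k=a^\star\}$ for the played entry.

The samples have the form in Lemma 1, with orthogonal weights of norm $\kappa/\sqrt N$. Since $\kappa\ge6\sqrt L\,B'$, inequality (4) holds in regular episodes.

Now use $H\ge Q^\star$ and $\sum_i(\alpha_N^i)^2\le2H/N$. The martingale argument for (5) gives, on $\mathcal E$ and after any sequence of regular episodes,

$$Q^\star-q\le CR\sqrt{HL/N}+\sum_{N_0<i\le N}\alpha_N^iP_{h+1}^i .$$

The accumulated $e^{-L}$ terms are at most $2HTe^{-L}/N$ and have been absorbed.

Apply Lemma 2 to $P$ with the weights $N\alpha_N^i/(2H)$. They lie in $[0,1]$, and their total is at most $\lceil N/(2H)\rceil\le N/H$. This gives

$$\sum_i\alpha_N^iP_{h+1}^i\le\frac{2H}N\cdot3H\cdot CR\sqrt{HL}\cdot2\sqrt{SN/H}\le CH^3L\sqrt{S/N}.$$

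For a suitable constant in $B'$, the next episode is regular. So every episode is regular on $\mathcal E$.

Finally, $|\sum_i\alpha_N^i\varepsilon_i|\le CH\sqrt{HL/N}$ w.h.p. The argument for (7) shows that $O$ satisfies Lemma 2 with errors $C\kappa\sqrt{L/N}+H\beta_N$. These also dominate the errors for $P$. At each step they sum to at most

$$C\kappa\sqrt{LSAT}+2HSAN_0 .$$

Step 5 of Appendix A.3 multiplies this bound by $CH^2$, which proves the theorem. ∎
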